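# A Converse to the Triangle Inequality for $p$-Resistance

Claude

*Autonomous unpublished manuscript*

## Abstract

The geodesic distance, the effective resistance and the reciprocal of the minimum cut obey two common laws. They do not increase when edges are added or vertices are merged, and they are only rescaled when every edge is replaced by the same two-port network. Herbster's triangle inequality gives a family of metrics that obey both laws, namely suitable powers of the $p$-resistances. We prove that there are no others. More generally, every positive function of two-port networks that obeys the two laws is a product of powers of $p$-resistances, with exponents given by a unique measure on $[1,\infty]$. If the laws hold only up to a factor $C$, the conclusions hold up to a factor $C^{45}$, whatever the size of the graph. As an application we characterize $p$-resistance by purely ordinal axioms.

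## 1 Introduction

Clustering or labelling the vertices of a graph often starts with a choice of distance. The geodesic distance sees only the length of the best route between two vertices. The reciprocal of the minimum cut [9] sees only the number of disjoint routes. The effective resistance [16] responds to both. The $p$-resistance $r_p$ of Herbster and Lever [12] places all three in one family, which has since been studied in machine learning [1], in graph algorithms [15] and in analysis on fractals [14]. Write $\rho_p=r_p^{1/p}$. Herbster [11] proved that any three vertices $a,b,c$ satisfy

$$\rho_p(a,c)^q\le \rho_p(a,b)^q+\rho_p(b,c)^q,\qquad 0<q\le \frac{p}{p-1}. \tag{1}$$

The inequality was also found by Gvishiani and Gurvich; see [10].

Alongside (1), the note [11] collects the circuit laws of $p$-resistance. From them one can extract two statements that mention neither $p$ nor an energy. The first is Rayleigh's *monotonicity*: adding edges or merging vertices cannot increase a distance. The second is *scaling*, a consequence of the 2-port black box principle: replacing every edge by a copy of a network $\mathcal H$ multiplies distances by the distance between the ports of $\mathcal H$. We ask which other graph metrics obey these two laws.

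The answer is that the metrics in (1), with their limiting cases $p=1$, $p=\infty$ and $q=0$, are the only ones. We deduce this from a description of all solutions of the two laws, metric or not. They are the functions

$$d(\mathcal G)=\exp\int_{[1,\infty]}\log\rho_p(\mathcal G)\,d\mu(p), \tag{2}$$

where $\mu$ is a finite positive measure. The triangle inequality, even up to a constant factor, forces $\mu$ to be concentrated at one point. No series law, parallel law or variational principle is assumed. Both results survive, with a loss independent of the graph, if the laws hold only up to a constant factor.

We know of no earlier characterization of this kind. Weihrauch [20] determines which individual metric spaces arise from effective resistance, and the axioms for $p$-resistance forms in [14] presuppose an energy of degree $p$. The closest results concern vectors and distributions. Bohnenblust [3] gave axioms for the $L_p$ norms, and the $\ell_p$ norms are the only permutation-invariant norms that multiply under tensor products [7, 2]. Mu, Pomatto, Strack and Tamuz [17, 18] proved integral representations like (2) for additive monotone divergences and statistics. Strassen [19] and Fritz [8] developed a general theory of monotone homomorphisms on commutative semirings.

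The methods of these papers apply to networks made of parallel paths, and we use them for that case (Lemma 5). They do not cover general networks. Substitution is not commutative, it distributes over parallel connection on one side only, and the optimal voltages vary with $p$. Our main tool is a form of Rayleigh's method of cutting and shorting that is nearly exact for all $p$ at once.

Section 2 fixes the definitions and recalls the known laws in Theorem 1. Section 3 proves the cutting and shorting result, Theorem 2. Section 4 derives the representation (2) in Theorem 3. Section 5 gives the converse to (1) in Theorem 4, and closes with a version for rankings of networks.

## 2 Two-port networks

A *network* $\mathcal G$ is a finite connected graph with two distinct vertices $s$ and $t$, its *ports*. Parallel edges are allowed, loops are not, and isomorphic networks are identified. Every edge has unit weight, so integer weights are represented by multiplicities. (A function of weighted graphs that is homogeneous and monotone in the weights is determined by its values at integer weights.)

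A *unit labelling* is a function $\boldsymbol u:V_{\mathcal G}\to[0,1]$ with $u_s=0$ and $u_t=1$. Put

$$\|\boldsymbol u\|_{\mathcal G,p}:=\Big(\sum_{(i,j)\in E_{\mathcal G}}|u_i-u_j|^p\Big)^{1/p},\qquad \|\boldsymbol u\|_{\mathcal G,\infty}:=\max_{(i,j)\in E_{\mathcal G}}|u_i-u_j|.$$

**Definition 1.** *For $p\in[1,\infty]$ let $\rho_p(\mathcal G):=(\min_{\boldsymbol u}\|\boldsymbol u\|_{\mathcal G,p})^{-1}$, the minimum being over unit labellings. For finite $p$, the $p$-resistance of $\mathcal G$ is $r_p(\mathcal G):=\rho_p(\mathcal G)^p$.*

By truncation, allowing labels outside $[0,1]$ would not change the minimum. So $\rho_p$ is the dual norm of [11]. In particular $1/\rho_1$ is the minimum cut, $r_2$ is the effective resistance and $\rho_\infty$ is the geodesic distance. We regard $[1,\infty]$ as a compact interval with coordinate $1/p$. Since $\|\boldsymbol u\|_{\mathcal G,p}$ is positive and jointly continuous in $p$ and the unit labelling $\boldsymbol u$, the function $p\mapsto\rho_p(\mathcal G)$ is positive and continuous.

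We write $\mathcal G\to\mathcal H$ if there is a map $V_{\mathcal G}\to V_{\mathcal H}$ preserving each port, such that the edges of $\mathcal G$ whose ends have different images can be assigned to distinct edges of $\mathcal H$ joining those images. The other edges are said to be *collapsed*. Thus $\mathcal H$ arises from $\mathcal G$ by merging vertices and adding vertices and edges.

The *substitution* $\mathcal G\circ\mathcal H$ is obtained by replacing every edge of $\mathcal G$ with a copy of $\mathcal H$, attached at its ports. The result may depend on which way round each copy is inserted, and hypotheses about $\mathcal G\circ\mathcal H$ are meant for every choice. In our constructions, the copies along a path from $s$ to $t$ all point towards $t$. Iterated substitutions may be bracketed in any way.

A *bundle* is a network consisting of internally disjoint paths from $s$ to $t$. Examples are the path $\mathcal P_n$ with $n$ edges and the network $\mathcal B_n$ of $n$ parallel edges.

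**Theorem 1** ([9, 11, 12])**.** *For $p\in[1,\infty]$ the following hold.*

1. *(Bundles) If $p$ is finite, a bundle $\mathcal K$ with path lengths $\ell_1,\dots,\ell_k$ has $1/r_p(\mathcal K)=\sum_i\ell_i^{1-p}$. For all $p$, we have $\rho_p(\mathcal P_n)=n^{1-1/p}$ and $\rho_p(\mathcal B_n)=n^{-1/p}$.*
2. *(Monotonicity) If $\mathcal G\to\mathcal H$ then $\rho_p(\mathcal H)\le\rho_p(\mathcal G)$.*
3. *(Scaling) $\rho_p(\mathcal G\circ\mathcal H)=\rho_p(\mathcal G)\rho_p(\mathcal H)$.*
4. *(Triangle inequality) If $q\ge0$ and $q(1-1/p)\le1$, then $\rho_p^q$, as a function of the two ports, obeys the triangle inequality on every connected graph.*

Part 2 follows by pulling a labelling back from $\mathcal H$ to $\mathcal G$, and part 3 by minimizing first inside each copy of $\mathcal H$. We take these two parts as axioms.

**Definition 2.** *Let $C\ge1$. A function $d$ from networks to $(0,\infty)$ is $C$-admissible if for all networks $\mathcal G$ and $\mathcal H$,*

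$$\mathcal G\to\mathcal H\ \text{ implies }\ d(\mathcal H)\le C\,d(\mathcal G), \tag{M}$$

$$C^{-1}d(\mathcal G)d(\mathcal H)\le d(\mathcal G\circ\mathcal H)\le C\,d(\mathcal G)d(\mathcal H). \tag{S}$$

*It is admissible if this holds with $C=1$.*

For a finite positive Borel measure $\mu$ on $[1,\infty]$, possibly zero, let $d_\mu$ be the function in (2). By Theorem 1 it is admissible.

## 3 Cutting and shorting

For a fixed $p$, a network can be cut along its flow lines, or shorted along its level sets, without changing its resistance. For $p=2$ this is classical [5, 6]. These operations split edges into fractions that depend on $p$, and an admissible function gives no meaning to such fractions. We simulate them with bundles in Lemmas 1 and 2, and remove the dependence on $p$ with Lemma 3.

Note that a bundle $\mathcal L$ satisfies $\mathcal L\to\mathcal H$ if its paths can be *routed* in $\mathcal H$. By this we mean that they can be assigned edge-disjoint paths from $s$ to $t$ in $\mathcal H$, each no longer than the original. Surplus edges are collapsed.

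**Lemma 1** (Cutting)**.** *Given a network $\mathcal G$, an exponent $p\in[1,\infty]$ and $\eta>0$, there are bundles $\mathcal K$ and $\mathcal L$ such that $\mathcal L$ can be routed in $\mathcal G\circ\mathcal K$ and*

$$\rho_p(\mathcal L)<(1+\eta)\,\rho_p(\mathcal G)\rho_p(\mathcal K).$$

*Proof.* For $p=1$ and $p=\infty$ take $\mathcal K=\mathcal P_1$. In the first case form $\mathcal L$ from a largest family of edge-disjoint paths between the ports, and use Menger's theorem. In the second case take a shortest path.

Let $1<p<\infty$, and let $\boldsymbol u$ be a minimizing labelling. Discard the edges along which $\boldsymbol u$ is constant. Orient each remaining edge $e$ in the direction of increase, and let $\delta_e\in(0,1]$ be the increase. The first-order conditions say that $(\delta_e^{p-1})$ is a flow from $s$ to $t$. It is acyclic, so there are directed paths $\gamma$ from $s$ to $t$ and numbers $\phi_\gamma>0$ with $\sum_{\gamma\ni e}\phi_\gamma=\delta_e^{p-1}$. Since $\sum_{e\in\gamma}\delta_e=1$ for each $\gamma$,

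$$\sum_\gamma\phi_\gamma=\sum_e\delta_e^p=\frac1{r_p(\mathcal G)}.$$

Fix a rational $\tau>1$. Choose integers $k_e\ge0$ with $\delta_e\le\tau^{-k_e}<\tau\delta_e$, and let $k^*$ be the largest of them. Let $n$ and $R$ be positive integers, and choose $M$ so that $M\tau^k$ is a positive integer for $-k^*\le k\le n+1$. Define the bundles as follows.

- For each $-k^*\le k\le n$, the bundle $\mathcal K$ has $\lceil R\tau^{k(p-1)}\rceil$ paths of length $M\tau^k$.
- For each $0\le k\le n$ and each $\gamma$, the bundle $\mathcal L$ has $\lfloor R\phi_\gamma\tau^{k(p-1)}\rfloor$ paths of length $M\tau^{k+1}$.

Route a path of type $(k,\gamma)$ along $\gamma$, crossing the copy of $\mathcal K$ at $e$ by a path of length $M\tau^{k-k_e}$. The route has length less than $\sum_{e\in\gamma}M\tau^{k+1}\delta_e=M\tau^{k+1}$. In the copy at $e$, the paths of length $M\tau^{k-k_e}$ are requested only by types with this value of $k$. The number of requests is at most

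$$R\tau^{k(p-1)}\delta_e^{p-1}\le R\tau^{(k-k_e)(p-1)}.$$

So the routes can be chosen edge-disjoint. By Theorem 1,

$$\lim_{R\to\infty}\frac{r_p(\mathcal L)}{r_p(\mathcal K)}=\frac{n+1+k^*}{n+1}\,\tau^{p-1}\,r_p(\mathcal G).$$

Take $\tau$ close to $1$, then $n$ large, then $R$ large. □

When we short along level sets, different levels are crossed by different edges. The next lemma makes all levels alike by superposing shifted copies of a long chain.

**Lemma 2** (Shorting)**.** *Let $\boldsymbol u$ be a unit labelling of $\mathcal G$ with values in $\frac1N\mathbb Z$. For an edge $e=(i,j)$ put $h_e:=N|u_i-u_j|$, and let $M$ be a common multiple of the nonzero $h_e$. Let $\mathcal J$ be the bundle that has $h_e$ paths of length $M/h_e$ for each edge with $h_e>0$. Then for every $n\ge1$,*

$$\mathcal B_N\circ\mathcal P_{n+1}\circ\mathcal G\circ\mathcal P_M\ \to\ \mathcal P_{nN}\circ\mathcal J. \tag{3}$$

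*For every $p$, the ratio of $\rho_p$ on the left to $\rho_p$ on the right is $(1+\frac1n)^{1-1/p}\rho_p(\mathcal G)\|\boldsymbol u\|_{\mathcal G,p}$.*

*Proof.* The left side consists of $N$ parallel strands, numbered $\sigma=0,\dots,N-1$. Each strand is a chain of copies $0,\dots,n$ of $\mathcal G$, with every edge subdivided into $M$ edges. Give vertex $i$ of copy $k$ the *height* $N(k+u_i)$. Divide each subdivided edge $e$ with $h_e>0$ into $h_e$ segments of length $M/h_e$, called $e$-segments. Give the division points the intermediate integer heights, so that every segment joins two consecutive heights.

The right side is a chain of copies of $\mathcal J$, with junctions numbered $0,\dots,nN$. Send a vertex of height $y$ in strand $\sigma$ to the junction nearest to $y-\sigma$. This preserves the ports. Collapse the subdivided edges with $h_e=0$, and the segments whose ends go to the same junction.

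Fix $z\in\{0,\dots,nN-1\}$ and an edge $e=(i,j)$ with $u_i<u_j$. Strand $\sigma$ has at most one $e$-segment whose ends go to $z$ and $z+1$. It has one exactly when

$$(z+\sigma)\bmod N\in[Nu_i,\,Nu_j).$$

This holds for exactly $h_e$ values of $\sigma$. Map these segments onto the $h_e$ paths belonging to $e$ in the copy of $\mathcal J$ between $z$ and $z+1$. This proves (3).

For finite $p$ we have $1/r_p(\mathcal J)=M^{1-p}\sum_e h_e^p=M^{1-p}N^p\|\boldsymbol u\|_{\mathcal G,p}^p$. Hence the values of $\rho_p$ on the left and right of (3) are

$$N^{-1/p}\big((n+1)M\big)^{1-1/p}\rho_p(\mathcal G)\qquad\text{and}\qquad N^{-1/p}(nM)^{1-1/p}\,\|\boldsymbol u\|_{\mathcal G,p}^{-1}.$$

The case $p=\infty$ follows by continuity. □

In a bundle, a few short paths dominate the $p$-resistance when $p$ is large, and many long paths dominate when $p$ is small. We can therefore give each range of $p$ its own part of a bundle.

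**Lemma 3** (Patching)**.** *Consider a family of pairs $(f,g)$ of positive continuous functions on $[1,\infty]$. Suppose that for every $p\in[1,\infty]$ some pair has $f(p)<g(p)$. Then there are pairs $(f_0,g_0),\dots,(f_m,g_m)$ in the family and positive integers $w_j,\ell_j$ such that*

$$\sum_j w_j\ell_j^{1-p}f_j(p)^p\le\sum_j w_j\ell_j^{1-p}g_j(p)^p\qquad\text{for all }p\in[1,\infty). \tag{4}$$

*Proof.* By compactness there are points $\infty=p_0>p_1>\dots>p_{m+1}=1$, with $m\ge1$, and pairs such that $f_j<g_j$ on $[p_{j+1},p_j]$. Choose $\theta\in(0,1)$ and $\beta>0$ so that for every $j$,

$$f_j\le\theta g_j\quad\text{on}\quad I_j:=[p_{j+1}-\beta,\ p_j+\beta]\cap[1,\infty].$$

Let $\kappa:=\beta/(p_1+\beta)$, and let $\Gamma$ be an upper bound for all the ratios $f_j/g_i$. For a large integer $T$ put

$$\ell_j:=T^j,\qquad w_j:=\big\lceil T^{\sum_{i=1}^j(p_i-1)}\big\rceil.$$

Fix a finite $p$, and let $S$ be the right side of (4). The coefficient $\omega_j:=w_j\ell_j^{1-p}$ lies between $T^{e_j}$ and $2T^{e_j}$, where $e_j:=\sum_{i=1}^j(p_i-p)$.

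The terms on the left of (4) with $p\in I_j$ sum to at most $\theta S$. For any other $j$ there are two cases.

- If $p>p_j+\beta$, then $j\ge1$ and $e_{j-1}-e_j=p-p_j\ge\kappa p$.
- If $p<p_{j+1}-\beta$, then $j<m$ and $e_{j+1}-e_j=p_{j+1}-p>\beta\ge\kappa p$.

In both cases $\omega_j\le2T^{-\kappa p}\omega_i$ for some $i$, and so $\omega_jf_j(p)^p\le2(\Gamma T^{-\kappa})^pS$. Thus (4) holds as soon as $2(m+1)\Gamma T^{-\kappa}\le1-\theta$. This condition does not involve $p$. □

Define the *loss* of a relation $\mathcal G\to\mathcal H$ to be $\max_{p\in[1,\infty]}\rho_p(\mathcal G)/\rho_p(\mathcal H)$.

**Theorem 2** (Cutting and shorting for all $p$)**.** *Given a network $\mathcal G$ and $\eta>0$, there are bundles $\mathcal K_1,\dots,\mathcal K_7$ such that*

$$\mathcal K_1\ \to\ \mathcal G\circ\mathcal K_2, \tag{5}$$

$$\mathcal K_3\circ\mathcal K_4\circ\mathcal G\circ\mathcal K_5\ \to\ \mathcal K_6\circ\mathcal K_7, \tag{6}$$

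*and both relations have loss at most $1+\eta$.*

*Proof.* By continuity it suffices to bound the ratios for finite $p$.

For (5), consider all bundles $\mathcal K,\mathcal L$ such that $\mathcal L$ can be routed in $\mathcal G\circ\mathcal K$, and the corresponding pairs

$$f(p)=\frac1{(1+\eta)\rho_p(\mathcal G)\rho_p(\mathcal K)},\qquad g(p)=\frac1{\rho_p(\mathcal L)}.$$

By Lemma 1 we may apply Lemma 3, which gives bundles $\mathcal K^{(j)},\mathcal L^{(j)}$ and integers $w_j,\ell_j$. Let $\mathcal K_1$ be the parallel connection, over all $j$, of $w_j$ copies of $\mathcal L^{(j)}\circ\mathcal P_{\ell_j}$. Build $\mathcal K_2$ in the same way from the $\mathcal K^{(j)}$. Each part of $\mathcal K_1$ can be routed using only the corresponding part of each copy of $\mathcal K_2$, so (5) holds. Inequality (4) reads

$$\frac1{(1+\eta)^p\,r_p(\mathcal G)\,r_p(\mathcal K_2)}\le\frac1{r_p(\mathcal K_1)},$$

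which is the bound on the loss.

For (6), apply Lemma 3 to the pairs

$$f(p)=\|\boldsymbol u\|_{\mathcal G,p},\qquad g(p)=\frac{1+\eta/2}{\rho_p(\mathcal G)},$$

where $\boldsymbol u$ runs over the rational unit labellings of $\mathcal G$. We obtain labellings $\boldsymbol u^{(j)}$ and new integers $w_j,\ell_j$. Let $\mathcal K_4$ have $w_j$ paths of length $\ell_j$ for each $j$. In $\mathcal K_4\circ\mathcal G$, such a path becomes a chain of copies $0,\dots,\ell_j-1$ of $\mathcal G$. Label vertex $i$ of copy $k$ by $(k+u^{(j)}_i)/\ell_j$. This is a rational unit labelling $\boldsymbol v$, and by (4),

$$\|\boldsymbol v\|^p_{\mathcal K_4\circ\mathcal G,p}=\sum_jw_j\ell_j^{1-p}\|\boldsymbol u^{(j)}\|_{\mathcal G,p}^p\le\frac{(1+\eta/2)^p}{r_p(\mathcal K_4\circ\mathcal G)}.$$

Apply Lemma 2 to $\mathcal K_4\circ\mathcal G$ and $\boldsymbol v$. It gives (6) with $\mathcal K_3=\mathcal B_N\circ\mathcal P_{n+1}$, $\mathcal K_5=\mathcal P_M$, $\mathcal K_6=\mathcal P_{nN}$ and $\mathcal K_7=\mathcal J$. The loss is at most $(1+\frac1n)(1+\frac\eta2)$, which is below $1+\eta$ for large $n$. □

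## 4 Representation

In this section $d$ is $C$-admissible, $\Phi:=\log d$ and $\varepsilon:=\log C$. By (S), the value of $\Phi$ on a substitution of $k$ networks is within $(k-1)\varepsilon$ of the sum of its values on them.

Bundles are not closed under substitution, but they have a commutative product of their own. If $\mathcal K$ and $\mathcal K'$ have path lengths $\ell_i$ and $\ell'_j$, let $\mathcal K\otimes\mathcal K'$ have one path of length $\ell_i\ell'_j$ for each pair $(i,j)$. We first show that $d$ respects this product too.

**Lemma 4.** *For all bundles $\mathcal K$ and $\mathcal K'$, we have $|\Phi(\mathcal K\otimes\mathcal K')-\Phi(\mathcal K)-\Phi(\mathcal K')|\le8\varepsilon$.*

*Proof.* Route the path $(i,j)$ along path $i$ of $\mathcal K$, using path $j$ in each copy of $\mathcal K'$. This shows that $\mathcal K\otimes\mathcal K'\to\mathcal K\circ\mathcal K'$, so

$$\Phi(\mathcal K\otimes\mathcal K')\ge\Phi(\mathcal K)+\Phi(\mathcal K')-2\varepsilon.$$

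For the other direction, take the unit labelling of $\mathcal K\circ\mathcal K'$ that increases by $1/(\ell_i\ell'_j)$ on each edge of route $(i,j)$. Apply Lemma 2 with $M=N$ a common multiple of the numbers $\ell_i\ell_j'$. Each of the $\ell_i\ell_j'$ edges of route $(i,j)$ contributes $N/(\ell_i\ell_j')$ paths of length $\ell_i\ell_j'$ to $\mathcal J$. So $\mathcal J=\mathcal B_N\circ(\mathcal K\otimes\mathcal K')$, and (3) becomes

$$\mathcal B_N\circ\mathcal P_{n+1}\circ\mathcal K\circ\mathcal K'\circ\mathcal P_N\ \to\ \mathcal P_n\circ\mathcal P_N\circ\mathcal B_N\circ(\mathcal K\otimes\mathcal K').$$

One use of (M) and seven uses of (S) give

$$\Phi(\mathcal K\otimes\mathcal K')\le\Phi(\mathcal K)+\Phi(\mathcal K')+8\varepsilon+\Phi(\mathcal P_{n+1})-\Phi(\mathcal P_n).$$

Finally, $\Phi(\mathcal P_{2^k})=O(k)$ by (S), so $\inf_n\big(\Phi(\mathcal P_{n+1})-\Phi(\mathcal P_n)\big)\le0$. □

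We are now in a commutative setting. The next proof combines Hyers's averaging [13] with the large deviation method of [2, 17, 18]. It uses the Cramér–Chernoff theorem [4] in the following form. Let $X_1,X_2,\dots$ be independent and identically distributed with finitely many values, let $a\in\mathbb R$, and put $m=\inf_{\theta\ge0}\mathbb E\,e^{\theta(a-X_1)}$. Then $\Pr(X_1+\dots+X_n\le na)$ is at most $m^n$, and its $n$th root tends to $m$.

We also need some test networks. For $\alpha\in[0,1]$, let $\mathcal Q_{\alpha,n}$ be the bundle of $\lceil e^{(1-\alpha)n}\rceil$ paths of length $\lceil e^{\alpha n}\rceil$. By Theorem 1,

$$\big|\log\rho_p(\mathcal Q_{\alpha,n})-n(\alpha-1/p)\big|\le\log2\qquad\text{for all }p. \tag{7}$$

**Lemma 5.** *There is a finite positive measure $\mu$ on $[1,\infty]$ such that $|\Phi(\mathcal K)-\log d_\mu(\mathcal K)|\le8\varepsilon$ for every bundle $\mathcal K$. Moreover, any finite measure $\mu$ is determined by the values of $d_\mu$ on bundles.*

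*Proof.* By Lemma 4 the limit $\Psi(\mathcal K):=\lim_k2^{-k}\Phi(\mathcal K^{\otimes2^k})$ exists and is within $8\varepsilon$ of $\Phi(\mathcal K)$. Since $\otimes$ is commutative, $\Psi(\mathcal K\otimes\mathcal K')=\Psi(\mathcal K)+\Psi(\mathcal K')$.

Let $\nu(\mathcal K,y)$ count the paths of $\mathcal K$ of length at most $y$. Write $\mathcal K\ge\mathcal K'$ if $\nu(\mathcal K,y)\le\nu(\mathcal K',y)$ for all $y$. Equivalently, the paths of $\mathcal K$ can be matched to distinct paths of $\mathcal K'$ that are no longer. This relation passes to $\otimes$-powers and implies $\mathcal K\to\mathcal K'$. Hence it implies $\Psi(\mathcal K)\ge\Psi(\mathcal K')$. In particular $D:=\Psi(\mathcal P_2)-\Psi(\mathcal B_2)\ge0$.

We claim that

$$\rho_p(\mathcal K)\ge\rho_p(\mathcal K')\ \text{ for all }p\quad\text{implies}\quad\Psi(\mathcal K)\ge\Psi(\mathcal K'). \tag{8}$$

For $x\ge1$ put $\Lambda_{\mathcal K}(x):=\inf_{1\le p<\infty}x^{p-1}/r_p(\mathcal K)$. Apply the Cramér–Chernoff theorem, with $\theta=p-1$, to the logarithm of the length of a uniformly chosen path. It gives

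$$\nu(\mathcal K^{\otimes n},x^n)\le\Lambda_{\mathcal K}(x)^n,\qquad \lim_n\nu(\mathcal K'^{\otimes n},x^n)^{1/n}=\Lambda_{\mathcal K'}(x).$$

The hypothesis of (8) gives $\Lambda_{\mathcal K}\le\Lambda_{\mathcal K'}$. Fix $\eta>0$, and let $x$ run through $1,2^\eta,2^{2\eta},\dots$, stopping at the first value that exceeds every path length in $\mathcal K$. For large $n$ and $m:=2^{\lceil n\eta\rceil}$, each of these finitely many $x$ satisfies

$$\nu(\mathcal K^{\otimes n},x^n)\le m\,\nu(\mathcal K'^{\otimes n},x^n).$$

Consecutive values of $x^n$ differ by a factor of at most $m$. Therefore $\nu(\mathcal K^{\otimes n},y)\le m\,\nu(\mathcal K'^{\otimes n},my)$ for all $y$, that is,

$$\mathcal K^{\otimes n}\otimes\mathcal P_m\ \ge\ \mathcal K'^{\otimes n}\otimes\mathcal B_m.$$

So $n\Psi(\mathcal K)+\lceil n\eta\rceil D\ge n\Psi(\mathcal K')$. Dividing by $n$ and letting $n\to\infty$ and then $\eta\to0$ proves (8).

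Put $\lambda_{\mathcal K}(p):=\log\rho_p(\mathcal K)$. Then $\lambda_{\mathcal K\otimes\mathcal K'}=\lambda_{\mathcal K}+\lambda_{\mathcal K'}$, so the functions $(\lambda_{\mathcal K}-\lambda_{\mathcal K'})/n$ form a rational vector space $W$ of continuous functions on $[1,\infty]$. By (8), the formula

$$L\Big(\frac{\lambda_{\mathcal K}-\lambda_{\mathcal K'}}n\Big):=\frac{\Psi(\mathcal K)-\Psi(\mathcal K')}n$$

gives a well-defined positive $\mathbb Q$-linear functional on $W$. The space $W$ contains the constant $\lambda_{\mathcal P_2}-\lambda_{\mathcal B_2}=\log2$, so $|L(f)|\le D\|f\|_\infty/\log2$.

We check that $W$ is dense. Adding one edge in parallel to a bundle $\mathcal K$ changes $\lambda_{\mathcal K}$ to a function within $\log 2$ of $\min(0,\lambda_{\mathcal K})$. Apply this to $\mathcal Q_{\alpha,n}$, divide by $n$ and use (7). It follows that the closure of $W$, which is a real vector space, contains $\min(0,\alpha-1/p)$ for every $\alpha\in[0,1]$. These functions and the constants span the continuous piecewise linear functions of $1/p$, which are dense.

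Thus $L$ extends to a positive linear functional on all continuous functions. The Riesz representation theorem gives a measure $\mu$ with $\Psi=\log d_\mu$ on bundles. The density of $W$ also proves the last statement. □

**Theorem 3** (Representation)**.** *If $d$ is $C$-admissible, there is a unique finite positive measure $\mu$ on $[1,\infty]$ such that every network $\mathcal G$ satisfies*

$$C^{-45}\,d_\mu(\mathcal G)\le d(\mathcal G)\le C^{45}\,d_\mu(\mathcal G).$$

*In particular, the admissible functions are exactly the functions $d_\mu$.*

*Proof.* Take $\mu$ from Lemma 5, let $|\mu|$ be its total mass, and put $\Delta:=\Phi-\log d_\mu$. Then $|\Delta|\le8\varepsilon$ on bundles, and $\Delta$ is additive under substitution up to $\varepsilon$. If a relation $\mathcal X\to\mathcal Y$ has loss at most $1+\eta$, then (M) gives

$$\Delta(\mathcal Y)\le\Delta(\mathcal X)+\varepsilon+|\mu|\log(1+\eta).$$

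Apply this to the relations of Theorem 2 and let $\eta\to0$. Relation (5) involves two bundles and one substitution, so

$$\Delta(\mathcal G)\le(2\cdot8+1+1)\varepsilon=18\varepsilon.$$

Relation (6) involves five bundles and four substitutions, so

$$\Delta(\mathcal G)\ge-(5\cdot8+4+1)\varepsilon=-45\varepsilon.$$

If $\mu'$ also satisfies the conclusion, then $\log d_\mu-\log d_{\mu'}$ is bounded and additive under substitution, so it vanishes. Lemma 5 then gives $\mu=\mu'$. □

## 5 Metrics and rankings

A mixture of exponents is exposed by a single edge in series. Write $\mathcal G^+$ for the network obtained by attaching a pendant edge at $t$ and moving the port to its free end.

**Lemma 6.** *If $\mu$ is not a multiple of a point mass, there are bundles $\mathcal Q_n$ such that $d_\mu(\mathcal Q_n)$ is bounded and $d_\mu(\mathcal Q_n^+)$ tends to infinity.*

*Proof.* Let $\alpha$ be the mean of $1/p$ under $\mu/|\mu|$, and take $\mathcal Q_n=\mathcal Q_{\alpha,n}$. By (7), $|\log d_\mu(\mathcal Q_n)|\le|\mu|\log2$. Since $\mathcal Q_n^+\to\mathcal Q_n$ and $\mathcal Q_n^+\to\mathcal P_1$, we have $\rho_p(\mathcal Q_n^+)\ge\max(1,\rho_p(\mathcal Q_n))$. Hence

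$$\log d_\mu(\mathcal Q_n^+)\ge n\int\max(0,\alpha-1/p)\,d\mu(p)-|\mu|\log2.$$

The integral is positive because $1/p$ is not $\mu$-almost everywhere constant. □

For distinct vertices $a,b$ of a connected graph, let $d(a,b)$ be the value of $d$ on that graph with ports $a$ and $b$.

**Theorem 4** (Converse to the triangle inequality)**.** *An admissible function $d$ obeys the triangle inequality on every connected graph if and only if*

$$d=\rho_p^{\,q}\qquad\text{for some }p\in[1,\infty]\text{ and }q\ge0\text{ with }q(1-1/p)\le1.$$

*More generally, suppose that $d$ is $C$-admissible and that $d(a,c)\le A\,(d(a,b)+d(b,c))$ on every connected graph, for some constant $A$. Then $d$ is within a factor $C^{45}$ of $\rho_p^{\,q}$ for some $p\in[1,\infty]$ and $q\ge0$. If $A=1$, then $q(1-1/p)\le1$.*

*Proof.* The functions listed are admissible and obey the triangle inequality by Theorem 1. It remains to prove the general statement. Take $\mu$ from Theorem 3.

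Apply the hypothesis in $\mathcal G^+$, with $a,c$ the ports and $b$ the vertex where the pendant edge is attached. Together with (M), this gives

$$d(\mathcal G^+)\le AC\,\big(d(\mathcal G)+d(\mathcal P_1)\big).$$

By Lemma 6, $\mu$ must be $q$ times a point mass at some $p$, where $q\ge0$. So $d_\mu=\rho_p^q$. If $A=1$, the triangle inequality along a path gives

$$C^{-45}\,n^{q(1-1/p)}\le d(\mathcal P_n)\le nC\,d(\mathcal P_1)$$

for all $n$, and hence $q(1-1/p)\le1$. □

None of the three hypotheses can be dropped.

- The geodesic distance divided by the minimum cut, $\rho_\infty\rho_1$, is admissible but is not a metric.
- Half the commute time, $|E_{\mathcal G}|\,r_2(\mathcal G)$, is a metric that obeys (S) but not (M).
- Keep each edge independently with probability $\frac12$. Minus the logarithm of the probability that the ports stay connected is a metric, by Harris's inequality. It obeys (M) but not (S), since it decays exponentially on $\mathcal B_n$.

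Many procedures, including the farthest-first clustering studied in [11], use a distance only to decide which of two pairs is closer. Because Theorem 3 tolerates errors, it also applies when nothing but such comparisons is given. A *ranking* is a total preorder $\preceq$ on networks in which not all networks are tied. We read $\mathcal G\preceq\mathcal H$ as saying that the ports of $\mathcal G$ are at least as well connected as those of $\mathcal H$.

**Theorem 5** (Rankings)**.** *Suppose that a ranking has the following properties.*

1. *If $\mathcal G\to\mathcal H$ then $\mathcal H\preceq\mathcal G$.*
2. *For all $\mathcal G,\mathcal H,\mathcal X$, the statements $\mathcal G\preceq\mathcal H$, $\ \mathcal G\circ\mathcal X\preceq\mathcal H\circ\mathcal X$ and $\mathcal X\circ\mathcal G\preceq\mathcal X\circ\mathcal H$ are equivalent.*

*Then there is a probability measure $\mu$ on $[1,\infty]$ such that $d_\mu(\mathcal G)<d_\mu(\mathcal H)$ implies $\mathcal G\prec\mathcal H$.*

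*If in addition $\mathcal G\preceq\mathcal H$ implies $\mathcal G^+\preceq\mathcal H^+$, then there is a single $p\in[1,\infty]$ such that $\rho_p(\mathcal G)<\rho_p(\mathcal H)$ implies $\mathcal G\prec\mathcal H$.*

*Proof.* By property 2, substitution makes the classes of tied networks a totally ordered cancellative monoid. We write it multiplicatively, with $1$, $P$ and $B$ for the classes of $\mathcal P_1$, $\mathcal P_2$ and $\mathcal B_2$. By property 1, $B\preceq1\preceq P$, and every class $G$ satisfies $B^k\preceq G\preceq P^k$ for large $k$.

Suppose first that $PB\succeq1$. Then $P\succ1$, since otherwise all networks would be tied. Also $P^kB^k\succeq1$ for all $k\ge0$, by induction. For an integer $k$, consider the condition

$$P^mGP^m\preceq P^{2m+k}\qquad(m\ge|k|).$$

By cancellation it does not depend on $m$, and it is equivalent to each of $P^mG\preceq P^{m+k}$ and $GP^m\preceq P^{m+k}$. It is preserved when $k$ increases, and it holds for large $k$. It fails for very negative $k$, because $P^{m+1}G\succ P^mB^m\succeq1$ for large $m$. Let $\Phi(G)$ be the least $k$ for which it holds.

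The function $\Phi$ is nondecreasing and unbounded. Put $k=\Phi(G)$ and $l=\Phi(H)$. For large $m$,

$$P^{m+k-1}\prec P^mG\preceq P^{m+k},\qquad P^{m+l-1}\prec HP^m\preceq P^{m+l}.$$

Multiplying these relations gives $|\Phi(GH)-\Phi(G)-\Phi(H)|\le1$.

If instead $PB\prec1$, then also $BP\prec1$ by cancellation. Reverse the order, exchange $P$ and $B$, repeat the construction and change the sign of the result. Again we obtain a nondecreasing unbounded $\Phi$ that is additive up to $1$.

In both cases $e^\Phi$ is $e$-admissible. Theorem 3 gives a measure $\mu$ with $|\Phi-\log d_\mu|\le45$, and $\mu\ne0$ since $\Phi$ is unbounded. If $\mathcal H\preceq\mathcal G$, the same relation holds between their $n$th powers. So $n\log d_\mu(\mathcal H)\le n\log d_\mu(\mathcal G)+90$ for all $n$, and $d_\mu(\mathcal H)\le d_\mu(\mathcal G)$. Normalizing $\mu$ proves the first statement.

For the second, suppose that $\mu$ is not a point mass, and take $\mathcal Q_n$ from Lemma 6. Then $d_\mu(\mathcal P_2)>1$, so some fixed $m$ has $d_\mu(\mathcal Q_n)<d_\mu(\mathcal P_m)$ for all $n$. Hence $\mathcal Q_n\prec\mathcal P_m$, and the additional hypothesis gives $\mathcal Q_n^+\preceq\mathcal P_{m+1}$. So $d_\mu(\mathcal Q_n^+)$ is bounded, contrary to Lemma 6. □

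The additional hypothesis is the ordinal form of the 2-port black box principle for one edge in series. The conclusion must leave room for breaking ties: ranking by geodesic distance, and then by $\rho_1$, satisfies every hypothesis. Apart from the treatment of ties, choosing such a ranking amounts to choosing $p$.
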